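# An entanglement transition in cold unbiased matrix product states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fubini–Study measure defines a uniformly random matrix product state. We ask whether such a state loses its entanglement when it is cooled towards an unentangled ground state. We study the XXZ chain in a polarizing field, sending the length to infinity before the temperature goes to zero. For every bond dimension $D\ge2$, and couplings below a $D$-dependent threshold, the answer changes abruptly across an explicit line. The entanglement entropy of a typical cut tends to $\log D$ on one side and to zero on the other. In a weak-coupling scaling window, the Schmidt spectrum is governed by the ground state of $-\Delta+u\operatorname{Tr}\Gamma^{-1}$ on the set of density matrices. For the Ising chain we also prove bounds uniform in $D$: any repulsion flattens the spectrum, while any attraction weaker than the field suppresses a fixed fraction of the Schmidt weights. The proofs use a gauge in which the Fubini–Study measure is flat and the environments perform a random walk.

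*Introduction*—Matrix product states (MPS) of fixed bond dimension $D$ form a Kähler manifold, on which the time-dependent variational principle turns a spin chain into a classical Hamiltonian system [1]. Their typical properties are usually studied by placing independent Haar isometries on the sites [2]. Leontica and Green [3] showed that this ensemble differs from the Fubini–Study (FS) volume $\mu_{FS}$. They computed the correcting density and proposed $\mu_{FS}$ as the basis for a statistical mechanics of entanglement. Rosana and Schmidt [4] later evaluated the total volume.

These works give all states equal weight. Here we cool the ensemble with a local Hamiltonian:

$$
d\mu_\beta(\Psi)\propto e^{-\beta\langle\Psi|H|\Psi\rangle}\,d\mu_{FS}(\Psi). \tag{1}
$$

This is the canonical ensemble of the classical system. If $H$ is gapped and has a product ground state, does a cold MPS become unentangled? On a chain of fixed length it must. We show that on an infinite chain it can instead become maximally entangled, and that an arbitrarily small change in $H$ can switch between the two outcomes.

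Several related transitions are known. Azad *et al.* [5] considered the Boltzmann-weighted product Haar measure. They found numerically that the entanglement of Langevin trajectories changes character as the coupling to a bath grows. For Haar random bipartite states, one Schmidt weight detaches when the purity or a Rényi entropy is constrained [6]. In that setting the bias acts directly on the entanglement. Constraining the mean energy on the full Hilbert space gives a macroscopic overlap with the ground state [7]. The transition found here is driven by a local interaction that leaves the ground state unchanged, and is a form of order by disorder [8]. We are not aware of earlier results on the low-temperature entanglement of Eq. (1).

*Matrix product states*—Consider $N$ qubits with open boundaries and bond dimensions $\min(D,2^i,2^{N-i})$, where $D\ge2$. We merge the first $\lceil\log_2D\rceil$ qubits into one site of dimension $q\ge D$, and do the same at the other end. This leaves $L$ inner qubits and cuts labelled $0,\dots,L$.

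In left-canonical form, site $i$ carries matrices $A_i^0,A_i^1$, and the right environments satisfy $\Gamma_{i-1}=\sum_sA_i^s\Gamma_iA_i^{s\dagger}$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_D$ of $\Gamma_i$ are the Schmidt weights at cut $i$. We write $\Omega_b$ for the positive definite $D\times D$ matrices of trace $b$, and $\Omega=\Omega_1$. Unless marked otherwise, norms, gradients and volumes refer to the Hilbert–Schmidt metric.

The formula of Ref. [3], with the boundary exponent of Ref. [4, Cor. 9], is

$$
d\mu_{FS}\propto(\det\Gamma_0)^{q-D}\prod_{i=1}^L(\det\Gamma_i)^D\,d\mu_{RMPS}. \tag{2}
$$

Under $\mu_{RMPS}$ the tensors are independent Haar isometries, the last being a unit vector in $\mathbb C^D\otimes\mathbb C^q$.

*MPS measure*—All the bulk determinants in Eq. (2) can be removed at once. Choose the gauge

$$
A_i^0=(\Gamma_i-C_i^\dagger C_i)^{1/2}\Gamma_i^{-1/2},\qquad A_i^1=C_i\Gamma_i^{-1/2}, \tag{3}
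$$

with $C_i\in\mathbb C^{D\times D}$. The recursion for the environments becomes additive:

$$
\Gamma_i=\Gamma_{i-1}+C_i^\dagger C_i-C_iC_i^\dagger . \tag{4}
$$

Call a path $(\Gamma_0,C_1,\dots,C_L)$ *admissible* if $\Gamma_i>C_i^\dagger C_i$ for $1\le i\le L$.

**Proposition 1.** *Together with independent Haar isometries at the two ends, the measure*

$$
(\det\Gamma_0\det\Gamma_L)^{q-D}\,d\Gamma_0\prod_{i=1}^LdC_i \tag{5}
$$

*on admissible paths generates $\mu_{FS}$, up to normalization.*

*Proof.* The last tensor is $\Gamma_L^{1/2}$ times an independent Haar co-isometry. Under $\mu_{RMPS}$, the density of $\Gamma_L$ is proportional to $(\det\Gamma_L)^{q-D}$ [9].

Now proceed from right to left. The Haar block $A_i^1$ is uniform on the set of contractions, by the qubit case of the density in the supplement of Ref. [3]. Let $U$ be the unitary factor in the polar decomposition $A_i^0\Gamma_i^{1/2}=U\,|A_i^0\Gamma_i^{1/2}|$. It is independent of $A_i^1$, because Haar measure is invariant under left rotations of $A_i^0$ alone.

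Move $U$ into the tensor on the left. This preserves the state, the determinants and the Haar law of that tensor. Equation (3) then holds with $C_i=U^\dagger A_i^1\Gamma_i^{1/2}$, and $U^\dagger A_i^1$ is still uniform. Right multiplication by $\Gamma_i^{1/2}$ has real Jacobian $(\det\Gamma_i)^D$, which is the factor in Eq. (2). Finally, $d\Gamma_L=d\Gamma_0$ at fixed $C_1,\dots,C_L$. ∎

For $D=1$ this is the Holstein–Primakoff chart of the Bloch sphere. Rescaling tangent vectors by the square root of the environment is standard [1], and a perturbative Holstein–Primakoff expansion for MPS appears in Ref. [10]. What we need here is that Eq. (5) holds globally.

*Properties*—Write $n_i=|1\rangle\langle1|_i$, and take the XXZ chain in a field,

$$
H=\sum_in_i-J\sum_i(\sigma_i^+\sigma_{i+1}^-+\mathrm{h.c.})+V\sum_in_in_{i+1}. \tag{6}
$$

Whenever $2|J|+\max(-V,0)<1$, it is gapped with unique ground state $|0\cdots0\rangle$.

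Draw a state from $\mu_\beta$, choose a cut uniformly, and express its environment in a Haar random basis. Let $\nu_\beta$ be any weak limit point of the resulting law as $N\to\infty$. Define $r\in(-1,1)$ and $V_c$ by

$$
J=\frac r{1+r^2},\qquad V_c=-2Jr\,\frac{D^2+1}{D^2+r^2}. \tag{7}
$$

**Theorem 1.** *For every $D\ge2$ there is $\epsilon_D>0$ such that the following hold.*

*(a) If $|J|+|V|\le\epsilon_D$ and $V>V_c$, then $\nu_\beta$ converges to the point mass at $I/D$ as $\beta\to\infty$. The mean entanglement entropy tends to $\log D$.*

*(b) If $|J|+|V|\le\epsilon_D$ and $V<V_c$, there is $K=K(D,J,V)$ such that, for all large $\beta$ and all $s>0$,*

$$
\nu_\beta(\lambda_2>s/\beta)\le K/\sqrt s .
$$

*The mean entanglement entropy tends to zero.*

*(c) Suppose that $\beta\to\infty$, $J\to0$ and $\beta D(V-V_c)\to u\in\mathbb R$. Then $\nu_\beta$ converges weakly to $\Phi_u(\Gamma)^2d\Gamma$, where $\Phi_u$ is the normalized Dirichlet ground state on $\Omega$ of*

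$$
-\Delta+u\operatorname{Tr}\Gamma^{-1}. \tag{8}
$$

Part (c) includes free spins, $J=V=0$, which lie exactly at the transition. For $D=2$ the set $\Omega$ is the Bloch ball, and for free spins $s=\lambda_1-\lambda_2$ has limiting density $2\sin^2(\pi s)$ on $[0,1]$.

For the Ising chain, the two phases remain distinct without a weak-coupling assumption, and uniformly in $D$. The natural temperature is $T=D^2/\beta$. In both parts below, the energy per site is $O(T)$.

**Theorem 2.** *Let $J=0$.*

*(a) For every $V>0$, $\int\|\Gamma-I/D\|_1\,d\nu_\beta\to0$ as $T\to0$, uniformly in $D\ge2$.*

*(b) For every $-1<V<0$ there are $c,A,T_0>0$, depending only on $V$, with the following property. For all $D\ge2$ and $T\le T_0$, the expected number under $\nu_\beta$ of Schmidt weights not exceeding $AT/D$ is at least $cD$.*

*Mechanism*—Set $G_i=\beta\Gamma_i$, and from now on write $C_i$ for $\sqrt\beta\,C_i$. Contracting two neighbouring tensors of the form (3) gives, up to boundary terms,

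$$
\beta\langle H\rangle=\sum_i\Big[\|C_i\|^2-2J\operatorname{Re}\operatorname{Tr}C_i^\dagger C_{i+1}+w_i\Big]. \tag{9}
$$

Here $w_i=w(G_i,C_i,C_{i+1})$, with

$$
\begin{aligned}
w(G,C,C')&=V\|CG^{-1/2}C'\|^2-2J\operatorname{Re}\operatorname{Tr}\big(P'C^\dagger PC'-C^\dagger C'\big),\\
P&=(G-C^\dagger C)^{1/2}G^{-1/2},\qquad P'=(G-C'C'^\dagger)^{1/2}G^{-1/2}.
\end{aligned} \tag{10}
$$

The quadratic part of Eq. (9) defines a Gaussian chain with entry variance $g=(1+r^2)/(1-r^2)$ and correlations $r^{|i-j|}$. The environment is therefore a random walk with steps of order one, confined to the large set $\Omega_\beta$.

Heuristically, this walk diffuses with generator $\sigma\Delta$ and feels the averaged potential $\kappa\operatorname{Tr}G^{-1}$, where

$$
\sigma=g^3D,\qquad\kappa=g^2(D^2+r^2)(V-V_c). \tag{11}
$$

Confinement costs order $\beta^{-2}$ per site, while the potential has order $\kappa/\beta$, so the potential dominates. For $\kappa>0$ it pushes the walk to the centre. For $\kappa<0$ the eigenvalues behave as fermions in an attractive Coulomb potential at zero. All but one are bound, and the last carries the trace. The Supplementary Material proves this picture.

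*Discussion*—The entanglement of a cold unbiased MPS is not determined by the ground state that it approaches. In the weakly coupled XXZ chain it is determined by the sign of an effective interaction between dilute excitations. The transition is sharp at zero temperature, and Eq. (8) describes its rounding over a window of width $1/\beta$.

The theorems concern the ensemble (1), and we make no claim that a given dynamics reaches it. We have not estimated $\epsilon_D$ or treated the line $V=V_c$ at fixed $J\neq0$. Theorem 2(b) suppresses a fraction of the Schmidt weights at every attraction $-1<V<0$. Whether a single weight always dominates there remains open.

## References

[1] J. Haegeman, M. Mariën, T. J. Osborne and F. Verstraete, J. Math. Phys. **55**, 021902 (2014).

[2] S. Garnerone, T. R. de Oliveira and P. Zanardi, Phys. Rev. A **81**, 032336 (2010); J. Haferkamp, C. Bertoni, I. Roth and J. Eisert, PRX Quantum **2**, 040308 (2021).

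[3] S. Leontica and A. G. Green, arXiv:2505.00073.

[4] A. Rosana and O. T. P. Schmidt, arXiv:2606.11847.

[5] F. Azad, A. Hallam, J. Morley and A. G. Green, Sci. Rep. **13**, 8866 (2023).

[6] P. Facchi *et al.*, Phys. Rev. Lett. **101**, 050502 (2008); C. Nadal, S. N. Majumdar and M. Vergassola, Phys. Rev. Lett. **104**, 110501 (2010).

[7] B. V. Fine, Phys. Rev. E **80**, 051130 (2009); C. D. White, M. Winer and N. Bernstein, arXiv:2601.18869.

[8] J. Villain, R. Bidaux, J.-P. Carton and R. Conte, J. Physique **41**, 1263 (1980).

[9] K. Życzkowski and H.-J. Sommers, J. Phys. A **34**, 7111 (2001).

[10] S. Leontica and A. G. Green, arXiv:2410.22411.

[11] M. Talagrand, Geom. Funct. Anal. **6**, 587 (1996).

[12] M. D. Donsker and S. R. S. Varadhan, Comm. Pure Appl. Math. **28**, 1 (1975); A. A. Mogul'skii, Theory Probab. Appl. **19**, 726 (1974).

[13] M. Marcus, V. J. Mizel and Y. Pinchover, Trans. Amer. Math. Soc. **350**, 3237 (1998).

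[14] G. M. Zhislin, Trudy Moskov. Mat. Obshch. **9**, 81 (1960); H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon, *Schrödinger Operators* (Springer, 1987), Ch. 3.

[15] D. Maiwald and D. Kraus, IEE Proc. Radar Sonar Navig. **147**, 162 (2000).

# Supplementary Material

## I. Free energy of the walk

A *standard Gaussian matrix* $\zeta$ has density proportional to $e^{-\|\zeta\|^2}$. Under the reference law $\mathbb P$, the matrix $G_0$ is uniform on $\Omega_\beta$ and independent of the stationary chain

$$
C_{i+1}=rC_i+\sqrt{1+r^2}\,\zeta_i .
$$

We write $Z_i=G_i-G_{i-1}=C_i^\dagger C_i-C_iC_i^\dagger$. For a law $\mathbb Q$ on admissible paths, define

$$
\overline X=\frac1L\sum_i\mathbb E_{\mathbb Q}X_i,\qquad h=\frac1LD_{KL}(\mathbb Q\|\mathbb P),\qquad f=h+\overline w .
$$

Throughout, we omit terms that vanish as $L\to\infty$ with all other parameters fixed. Since $\|C_i\|^2\le\beta$ on admissible paths, these include the boundary terms of the telescoping sums below.

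Let $\mathbb Q^*$ be the path law of $\mu_\beta$, and let $f^*$ be the upper limit of its free energy. By Eqs. (5) and (9), its density relative to $\mathbb P$ on admissible paths is proportional to

$$
e^{-\sum_iw_i}(\det G_0\det G_L)^{q-D},
$$

times a factor bounded above and below independently of $L$. Call $\mathbb Q$ a *trial law* if $G_0$ and $G_L$ are bounded below by a positive constant independent of $L$. The Gibbs variational principle gives

$$
f^*\le f(\mathbb Q)\quad\text{for every trial law.} \tag{12}
$$

We use Talagrand's inequality [11] in the following form. A law with relative entropy $s$ with respect to a standard Gaussian matrix can be coupled to that matrix with mean squared distance at most $s$.

We also use the following consequence of the Cauchy–Schwarz inequality. For a density matrix $\Gamma$ and $\delta>0$,

$$
\|\Gamma-I/D\|_1^2\le\frac{1+\delta}D\operatorname{Tr}\frac{(D\Gamma-1)^2}{D\Gamma+\delta}
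=(1+\delta)^2\Big[\frac{1+\delta}D\operatorname{Tr}(D\Gamma+\delta)^{-1}-1\Big]. \tag{13}
$$

In Secs. II–IV, the constants $K,c>0$ depend only on $D$ unless indicated, and $\epsilon=|J|+|V|$ is small in terms of $D$. On admissible paths, the matrices $P$, $P'$, $CG^{-1/2}$ and $G^{-1/2}C'$ are contractions. Hence

$$
|w|\le K\epsilon(\|C\|^2+\|C'\|^2).
$$

## II. Averaging the interaction

Let $x_i=1/(1+\lambda_{\min}(G_i))$.

**Lemma 1.** *Every law on admissible paths satisfies*

$$
\overline{\|C\|^2}\le K(1+h),\qquad\overline{x^2}\le Kh,\qquad
\Big|\overline w-\kappa\,\overline{\operatorname{Tr}(1+G)^{-1}}\Big|\le K\epsilon h .
$$

*Proof.* **Step 1: large increments.** Let $h_i$ be the relative entropy of the conditional law of $C_{i+1}$, given $(G_0,C_1,\dots,C_i)$, with respect to the Gaussian kernel. By the chain rule its average is at most $h$.

Couple $C_{i+1}$ to $\hat C_{i+1}=rC_i+\sqrt{1+r^2}\,\zeta_i$, with $\zeta_i$ independent of the past. By Talagrand's inequality we can arrange that $d_i=\|C_{i+1}-\hat C_{i+1}\|$ has $\overline{d^2}\le2h$. With $R_i=1+\|C_i\|$ and $\theta_i=1+\|\zeta_i\|$,

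$$
R_{i+1}\le|r|R_i+2\theta_i+d_i . \tag{14}
$$

This proves the first claim.

Put $\psi(x,R)=\min(R,10xR^4)$ and $\psi_i=\psi(x_i,R_i)$. We have $|x_{i+1}^{-1}-x_i^{-1}|\le R_{i+1}^2$. Thus either $x_{i+1}\le2x_i$ or $\psi(x_i,R_{i+1})=R_{i+1}$. In both cases $\psi_{i+1}\le2\psi(x_i,R_{i+1})$.

Since $\psi(x,tR)\le\max(t,t^4)\psi(x,R)$, Eq. (14) gives

$$
\psi_{i+1}\le K(|r|\psi_i+x_i\theta_i^4+d_i).
$$

For small $r$ it follows that

$$
\overline{\psi^2}\le K\big(\overline{x^2}+h\big). \tag{15}
$$

**Step 2: the boundary of the cone.** Let $a_i=(1+G_i)^{-1}$ and $Y=a_i^{1/2}Z_{i+1}a_i^{1/2}$. Let $v$ be a lowest unit eigenvector of $G_i$. Then

$$
\operatorname{Tr}a_iZ_{i+1}-\log\frac{\det(1+G_{i+1})}{\det(1+G_i)}
=\operatorname{Tr}[Y-\log(1+Y)]\ge c\,x_i^2\,\mathbf 1\{|v^\dagger Z_{i+1}v|\ge1\}.
$$

Under the Gaussian kernel, $v^\dagger Z_{i+1}v$ is a quadratic Gaussian polynomial of variance at least $2(D-1)$. Its fourth moment is at most $81$ times its squared second moment. By the Paley–Zygmund inequality, the displayed event has probability at least $c$. By Pinsker's inequality, its conditional probability under $\mathbb Q$ is at least $c-\sqrt{h_i}$. The logarithms telescope, so

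$$
\overline{\operatorname{Tr}a_iZ_{i+1}}\ge c\,\overline{x^2}-K\big(\overline{x^2}\,h\big)^{1/2}.
$$

For an upper bound, replace $C_{i+1}$ by $\hat C_{i+1}$. This changes $\operatorname{Tr}a_iZ_{i+1}$ by at most $Kx_i(R_i+\theta_i+d_i)d_i$, and the result has conditional mean $r^2\operatorname{Tr}a_iZ_i$. Concavity of $\log\det$ and telescoping give $\overline{\operatorname{Tr}a_iZ_i}\le0$. Since $x_iR_i\le\psi_i$, Eq. (15) yields

$$
\overline{\operatorname{Tr}a_iZ_{i+1}}\le K\big(\overline{x^2}+h\big)^{1/2}h^{1/2}.
$$

The two bounds imply $\overline{x^2}\le Kh$.

**Step 3: the mean interaction.** Let $S=(1+G)^{1/2}$, and define $\mathcal L(X)$ by $S\mathcal L(X)+\mathcal L(X)S=X$. Expanding Eq. (10) to first order, with $G$ replaced by $1+G$, gives the quartic polynomial

$$
p(G;C,C')=V\|CS^{-1}C'\|^2+2J\operatorname{Re}\operatorname{Tr}\Big[C^\dagger\mathcal L(C^\dagger C)S^{-1}C'+\mathcal L(C'C'^\dagger)S^{-1}C^\dagger C'\Big].
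$$

By the resolvent integral for the square root, the $k$-th derivative of $G^{\pm1/2}$ is $O(\lambda_{\min}^{\pm1/2-k})$ for $k\ge1$. The coefficients of $p$ are therefore $O(\epsilon x)$, with $G$-gradients $O(\epsilon x^2)$. Moreover, if $\Sigma\ge1+\|C\|+\|C'\|$ and $10x\Sigma^3\le1$, then

$$
|w-p|\le K\epsilon x^2\Sigma^6 .
$$

For the stationary Gaussian chain, Wick's formula gives

$$
\mathbb E[C^\dagger C\otimes C'C'^\dagger]=g^2(D^2+r^2)\,I\otimes I,\qquad
\mathbb E[C^\dagger C\otimes CC^\dagger]=g^2(D^2+1)\,I\otimes I .
$$

We also have $\mathbb E[C'|C]=rC$, $\mathbb E[C|C']=rC'$ and $\mathcal L(I)=S^{-1}/2$. At fixed $G$, the stationary mean of $p$ is therefore

$$
p_0(G)=g^2\big[V(D^2+r^2)+2Jr(D^2+1)\big]\operatorname{Tr}S^{-2}=\kappa\operatorname{Tr}(1+G)^{-1}.
$$

**Step 4: the fluctuations.** The Gaussian kernel multiplies Hermite polynomials of degree $k$ by $r^k$. Hence there is a polynomial $\chi(G;C)$ of degree at most four, with the same coefficient bounds as $p$, such that

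$$
m(G;C,C')=p(G;C,C')-p_0(G)+\chi(G;C')-\chi(G;C)
$$

has zero mean under this kernel. With $I_i=\mathbf 1\{x_iR_i^2\le1\}$ and $\Sigma_i=R_i+R_{i+1}+\theta_i$, set

$$
\Xi_i=w_i-p_0(G_i)+I_{i+1}\chi(G_{i+1};C_{i+1})-I_i\chi(G_i;C_i)-I_i\,m(G_i;C_i,\hat C_{i+1}).
$$

If $10x_i\Sigma_i^3\le1$, both indicators equal one, and the coefficient bounds give

$$
|\Xi_i|\le K\epsilon\,(x_i^2\Sigma_i^6+x_i\Sigma_i^3d_i).
$$

Otherwise $\psi(x_i,\Sigma_i)=\Sigma_i$, and each of the five terms is at most $K\epsilon(\Sigma_i^2+x_i\theta_i^4)$ in absolute value. In both cases, using Eq. (14),

$$
|\Xi_i|\le K\epsilon\big[\psi(x_i,\Sigma_i)^2+d_i^2+x_i^2\theta_i^8\big]\le K\epsilon\big[\psi_i^2+d_i^2+x_i^2\theta_i^8\big].
$$

By Steps 1 and 2, the average of the right side is at most $K\epsilon h$. The $\chi$ terms telescope and the $m$ term has mean zero, which proves the last claim. ∎

## III. Right environment dynamics

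We now compare the walk with Brownian motion, in the spirit of Ref. [12]. The comparison must be uniform in the size of the domain.

### Block transfer operators

Let $\omega(G,C,C')$ be a bond energy invariant under $(C,C')\mapsto(C'^\dagger,C^\dagger)$, with $|\omega|\le1+\frac12(\|C\|^2+\|C'\|^2)$. The interaction $w$ is an example. For open $O\subset\Omega_\beta$ and $n\ge2$, define an operator on $L^2(\Omega_\beta)$ by

$$
\langle\phi,\mathcal K_O\phi'\rangle=\int dG_0\,\mathbb E\Big[\phi(G_0)\phi'(G_n)\,\mathbf 1_O\,e^{-\|C_1\|^2-\|C_n\|^2-\sum_{i=1}^{n-1}\omega_i}\Big].
$$

The expectation is over the stationary Gaussian chain, and $\mathbf 1_O$ requires the path to be admissible and to stay in $O$. The reversal $G_i\mapsto G_{n-i}$, $C_i\mapsto C_{n+1-i}^\dagger$ shows that $\mathcal K_O$ is self-adjoint.

**Lemma 2.** *(i) If $\mathcal K_O\neq0$, some trial law stays in $O$ and has*

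$$
h+\overline\omega\le\big(K-\log\|\mathcal K_O\|_{\rm op}\big)/n .
$$

*(ii) Let $O'\subset O$ be open and $t\ge0$. For a law staying in $O$, let $\pi$ be the site-averaged probability that $G_i,\dots,G_{i+n}$ all lie in $O'$. Then*

$$
h+\overline\omega-t\pi\ge-\frac1n\Big[\log\big(\|\mathcal K_O\|_{\rm op}+e^{tn}\|\mathcal K_{O'}\|_{\rm op}\big)+K(1+h)\Big].
$$

*Proof.* Divide the chain into blocks of $n$ sites. Let $C,C'$ be the matrices on either side of a division. For small $r$, their joint Gaussian density differs from the product of its marginals by a factor whose logarithm is at most $K+\frac12(\|C\|^2+\|C'\|^2)$ in absolute value. Thus $e^{-\sum\omega_i}d\mathbb P$ equals the product of the block weights times a factor $e^{\Lambda}$ at each division, where

$$
-K\le\Lambda\le K+2\|C\|^2+2\|C'\|^2 . \tag{16}
$$

For (i), the kernel is nonnegative. We can therefore choose a bounded normalized $\phi\ge0$, compactly supported in $O$, with $\langle\phi,\mathcal K_O\phi\rangle\ge\frac12\|\mathcal K_O\|_{\rm op}$. The spectral theorem gives

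$$
\langle\phi,\mathcal K_O^{2k}\phi\rangle\ge\big(\tfrac12\|\mathcal K_O\|_{\rm op}\big)^{2k}.
$$

Complete the paths counted here by fewer than $2n$ small steps, to reach length $L$. Take $\mathbb Q$ proportional to $e^{-\sum\omega_i}\mathbb P$ on these paths. The lower bound in Eq. (16) proves (i).

For (ii), discard the incomplete blocks, which cannot increase relative entropy. Apply the Gibbs inequality to the product of block weights, with an extra factor $e^{tn}$ for each block staying in $O'$. Up to a factor independent of $L$, the partition function of $k$ blocks is at most

$$
\big\langle1,[\mathcal K_O+(e^{tn}-1)\mathcal K_{O'}]^k1\big\rangle .
$$

Average over the $n$ possible offsets of the blocks. By Eq. (16) and Lemma 1, the divisions cost at most $K(1+h)/n$ per site. ∎

### Diffusive limit

Fix a scale $\ell$, and put

$$
y=G/\ell,\qquad b=\beta/\ell,\qquad\tilde h=\ell^2h/\sigma,\qquad\tilde f=\ell^2f/\sigma .
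$$

Let $E(O,W)$ be the bottom of the Dirichlet spectrum of $-\Delta+W$ on an open subset $O$ of a fixed-trace hyperplane. Write $O^\delta$ for the $\delta$-neighbourhood of $O$ in that hyperplane.

**Lemma 3.** *Given $M\ge1$ and $\delta,\eta\in(0,1)$, the following hold for all large $\ell$. They are uniform in $b$, in small $r$, in open $O\subset\Omega_b$, and in potentials $W$ with supremum norm and Lipschitz constant at most $M$.*

*(i) Every law with $y_i\in O$ and $\tilde h\le M$ has $\tilde h+\overline W\ge E(O^\delta,W)-\eta$.*

*(ii) If $O^\delta\subset\{y>\delta\}$ and $E(O,W)\le M$, some trial law with $y_i\in O^\delta$ has $\tilde h+\overline W\le E(O,W)+\eta$.*

*Proof.* Take $\omega=\sigma W(y)/\ell^2$ and $n=\lfloor\tau\ell^2/\sigma\rfloor$, with $\tau\ge1$ fixed. For traceless Hermitian $X$, the Gaussian chain satisfies

$$
\mathbb E[\operatorname{Tr}(XZ_i)\operatorname{Tr}(XZ_j)]=2g^2D\,r^{2|i-j|}\|X\|^2 .
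$$

The sum over $j$ is $2\sigma\|X\|^2$. Apply the martingale invariance principle to $Z_i-r^2Z_{i-1}$. It shows that $(G_{\lfloor t\ell^2/\sigma\rfloor}-G_0)/\ell$ converges on $[0,\tau]$ to a Brownian motion $B$ with generator $\Delta$.

By exponential mixing, $C_1$ and $C_n$ become independent of each other and of $B$. Also $\max_{i\le n}\|C_i\|^2/\ell\to0$ in probability. These limits hold along every convergent sequence of small $r$. We realize them by a coupling, which does not involve $G_0$, $b$, $O$ or $W$.

For (i), write $E=E(O^\delta,W)$. The Schur test and the coupling give

$$
\|\mathcal K_{\ell O}\|_{\rm op}\le\sup_y\mathbb E\Big[e^{-\int_0^\tau W(y+B_t)dt};\ y+B_{[0,\tau]}\subset O^\delta\Big]+o(1).
$$

For large $A=A(M,D)$, paths with $\|B_\tau\|>A\tau$ contribute at most $e^{-3M\tau}$. For the other paths, bound the first unit of time by $e^M$ times the free heat kernel, and apply the $L^2$ semigroup bound to the remaining time. This gives

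$$
\|\mathcal K_{\ell O}\|_{\rm op}\le K_M\,\tau^{D^2}e^{-\tau\min(E,3M)}+o(1).
$$

Use Lemma 2(ii) with $O'$ empty, choosing first $\tau$ and then $\ell$ large. We obtain $\tilde h+\overline W\ge\min(E,3M)-\eta$. The left side is at most $2M$, so the minimum equals $E$.

For (ii), choose a normalized $\phi\ge0$ in $C_c^\infty(O)$ with energy at most $E(O,W)+\eta/2$. Then $\|\nabla\phi\|_2^2\le2M+1$. Outside an event of probability $o(1)$, whenever $y+B$ stays in $O$, the rescaled walk stays in $O^\delta$ and is admissible. Hence, in the variable $y$,

$$
\langle\phi,\mathcal K_{\ell O^\delta}\phi\rangle\ge c\,\langle\phi,e^{-\tau(-\Delta_O+W)}\phi\rangle-o(1)\ge c\,e^{-\tau(E(O,W)+\eta/2)}-o(1).
$$

The error is uniform by Cauchy–Schwarz and the bound $\|\phi(\cdot+v)-\phi\|_2\le\|v\|\,\|\nabla\phi\|_2$. Lemma 2(i) completes the proof. ∎

### Including the Coulomb potential

Let $u_\ell=\kappa\ell/\sigma$. Define $U_\delta(y)=\sum_\alpha(\delta+\max(y_\alpha,0))^{-1}$, where the $y_\alpha$ are the eigenvalues of $y$.

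**Lemma 4.** *Take a sequence of parameters with $\epsilon\to0$, $\ell\to\infty$ and $u_\ell\to u\in\mathbb R$.*

*(i) For every $a>0$,*

$$
\limsup\tilde f^*\le\limsup E(\{y\in\Omega_b:y>a\},uU_0).
$$

*(ii) Consider laws with $y_i\in O$ and $\tilde f$ bounded above, where $O$ may vary along the sequence. For fixed bounded Lipschitz $W$ and small $\delta$,*

$$
\liminf(\tilde f+\overline W)\ge\liminf E(O^\delta+\delta I,\,uU_0+W)-O(\sqrt\delta).
$$

*Proof.* In the new variables, Lemma 1 reads

$$
\tilde f=(1+O(\epsilon))\tilde h+u_\ell\overline{U_{1/\ell}},\qquad
\overline{(y_{\min}+1/\ell)^{-2}}\le K\tilde h .
$$

For $y>0$ and $0\le\delta'\le\delta$, we have

$$
0\le U_{\delta'}-U_\delta\le D\sqrt\delta\,\big[1+(y_{\min}+\delta')^{-2}\big]. \tag{17}
$$

Once $\ell\ge1/\delta$, we also have $\overline{U_\delta}\le\overline{U_{1/\ell}}\le K\tilde h^{1/2}$. An upper bound on either $\tilde f$ or $\tilde h+u_\ell\overline{U_\delta}$ therefore bounds $\tilde h$, independently of $\delta$. By Eq. (17), the two quantities then differ by $O(\epsilon+\sqrt\delta)$.

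For (i), apply Lemma 3(ii) with potential $u_\ell U_\delta$ and $\delta<a/2$, and then let $\delta\to0$.

For (ii), apply Lemma 3(i) with potential $u_\ell U_\delta+W$. The shift $z=y+\delta I$ maps $O^\delta$ into $\Omega_{b+D\delta}$, and $U_\delta(z)\le U_\delta(y)\le U_0(z)$. On a convex domain, Hardy's inequality [13] states that $\int\phi^2/\mathrm{dist}^2\le4\int\|\nabla\phi\|^2$ for compactly supported $\phi$, where dist is the distance to the boundary. Here it gives

$$
\int\phi^2z_{\min}^{-2}\le8\int\|\nabla\phi\|^2 .
$$

The preceding comparison thus applies with the Dirichlet energy in place of $\tilde h$. It replaces $U_\delta(y)$ by $U_0(z)$ at cost $O(\sqrt\delta)$. The shift changes $W$ by $O(\delta)$. ∎

## IV. Limiting spectra

### The flat phase: Theorem 1(a)

Fix $0<a<1/D$. Apply Lemma 3(ii) with $\ell=\beta$, $W=0$ and a small ball around $I/D$. This gives a trial law with $G_i>a\beta$ and $h\le K_a/\beta^2$. Lemma 1, applied on both sides of Eq. (12), gives

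$$
\kappa\,\overline{\operatorname{Tr}(1+G)^{-1}}\le f^*\le\frac{2K_a}{\beta^2}+\frac{\kappa D}{a\beta},
$$

where the average is under $\mathbb Q^*$. Since $\kappa>0$ and $a$ may approach $1/D$,

$$
\limsup_{\beta\to\infty}\int\operatorname{Tr}(\Gamma+1/\beta)^{-1}d\nu_\beta\le D^2 .
$$

Equation (13) with $\delta=D/\beta$ finishes the proof. ∎

### The scaling window: Theorem 1(c)

Take $\ell=\beta$, so that $b=1$, $\epsilon\to0$ and $u_\ell\to u$. Let $a\to0$ in Lemma 4(i). In Lemma 4(ii), take $O=\Omega$, use $O^\delta+\delta I\subset(1+D\delta)\Omega$, rescale, and let $\delta\to0$. For every bounded Lipschitz $W$, the two bounds give

$$
\liminf\int W\,d\nu_\beta\ge E(\Omega,uU_0+W)-E(\Omega,uU_0).
$$

By Hardy's inequality, $U_0$ is infinitesimally form bounded. The operator (8) therefore has compact resolvent and a simple ground state. Replace $W$ by $\pm sW$ and let $s\downarrow0$. First-order perturbation theory gives $\int W\,d\nu_\beta\to\int W\Phi_u^2$. ∎

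### Binding of the Schmidt weights

For $1\le k\le D-1$, let $E_k$ be the infimum of

$$
\mathcal E_k(F)=\int\Big[\sum_{j=1}^k(\partial_jF)^2-\frac1D\Big(\sum_{j=1}^k\partial_jF\Big)^2-\sum_{j=1}^k\frac{F^2}{t_j}\Big]
$$

over real normalized $F\in C_c^\infty(\{0<t_1<\dots<t_k\})$. Set $E_0=0$. The kinetic form is positive definite, so $E_k$ is finite by Hardy's inequality. The next proof follows Zhislin's argument for the binding of electrons [14].

**Lemma 5.** *For $1\le k\le D-1$, we have $E_k<E_{k-1}$ and*

$$
\mathcal E_k(F)\ge\int(E_{k-1}-1/t_k)F^2 . \tag{18}
$$

*Proof.* Let $F_1=(\int F^2dt_k)^{1/2}$. Then $\int F\nabla F\,dt_k=(F_1\nabla F_1,0)$. By Cauchy–Schwarz in the kinetic form, $F_1$ has no more kinetic energy than $F$. This proves Eq. (18).

We use the following inductive hypothesis: for all large $R$, some normalized function with all coordinates below $2R$ has $\mathcal E_{k-1}\le E_{k-1}+K/R^2$. It is trivial for $k=1$.

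Multiply this function by a normalized bump of width $R$, supported in $2R<t_k<3R$. The mixed kinetic terms integrate to zero. For large $R$,

$$
E_k\le E_{k-1}+\frac K{R^2}-\frac1{3R}<E_{k-1}.
$$

Now take smooth functions of $t_k$ with $\chi_1^2+\chi_2^2=1$ and derivatives $O(1/R)$, supported in $t_k<2R$ and $t_k>R$ respectively. For normalized $F$,

$$
\mathcal E_k(F)\ge\mathcal E_k(\chi_1F)+\mathcal E_k(\chi_2F)-K/R^2 .
$$

By Eq. (18), the Rayleigh quotient of $\chi_2F$ is at least $E_{k-1}-1/R$. For large $R$ this exceeds $E_k$ by a fixed amount. If $F$ has energy within $R^{-2}$ of $E_k$, then $\chi_1F$ must have Rayleigh quotient at most $E_k+K/R^2$. This is the hypothesis for the next step. ∎

### The condensed phase: Theorem 1(b)

Here $\kappa<0$. Take $\ell=\sigma/|\kappa|$, so that $u_\ell=-1$ and $\ell\ge c/\epsilon$. Put

$$
\gamma=\tfrac14(E_{D-2}-E_{D-1}),\qquad A=2/\gamma,\qquad O_b=\{y\in\Omega_b:\lambda_2(y)>A\}.
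$$

On a conjugation-invariant domain, $E(\cdot,-U_0)$ may be computed with invariant functions $\phi$, since averaging $\phi^2$ does not increase the Dirichlet energy. Let $t_1<\dots<t_D$ be the eigenvalues, and multiply $\phi$ by their Vandermonde determinant, which is harmonic. Weyl's integration formula then turns the problem into the flat Dirichlet problem on the ordered chamber. After eliminating $t_D=b-\sum_{j<D}t_j$, the energy is

$$
\mathcal E_{D-1}(F)-\int F^2/t_D .
$$

A fixed near-minimizer of $\mathcal E_{D-1}$ is an allowed test function for all large $b$. It is supported in $\{y>a\}$ for some fixed $a>0$. On the other hand, Eq. (18) gives, for every $b$,

$$
E(O_b,-U_0)\ge E_{D-2}-2/A=E_{D-1}+3\gamma .
$$

Note also that $O_b^\delta+\delta I\subset O_{b+D\delta}$.

Apply Lemma 4 along arbitrary sequences with $\epsilon\to0$ and $b\to\infty$. We obtain $\epsilon_D$ and $b_0$ such that the following hold whenever $\epsilon\le\epsilon_D$ and $b\ge b_0$. First, $\tilde f^*\le E_{D-1}+\gamma$, and $\mathbb Q^*$ has $h\le1$. Second, every law staying in $O_b$ has $\tilde f\ge E_{D-1}+2\gamma$.

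Set $t=\gamma\sigma/\ell^2$, which is independent of $\beta$, and use Lemma 2 with the exact interaction $\omega=w$. Part (i) and Eq. (12) give, for every $n\ge2$,

$$
\|\mathcal K_{\Omega_\beta}\|_{\rm op}\le Ke^{-nf^*},\qquad\|\mathcal K_{\ell O_b}\|_{\rm op}\le Ke^{-n(f^*+t)} .
$$

Part (ii), applied to $\mathbb Q^*$ with $O'=\ell O_b$, then yields $\pi\le K/(tn)$.

If $\lambda_2(G_i)>A\ell+n^2$, then either the next $n$ steps stay in $\ell O_b$, or $\sum_{j=1}^n\|C_{i+j}\|^2>n^2$. By Lemma 1 and Markov's inequality, the second event has average probability at most $K/n$. Hence

$$
\nu_\beta(\beta\lambda_2>A\ell+n^2)\le K(1+1/t)/n .
$$

For large $s$, take $n$ of order $\sqrt s$. Smaller $s$ are covered by enlarging the constant. ∎

## V. Bounds uniform in the bond dimension

Let $J=0$ and $T=D^2/\beta$. Constants now depend only on $V$, and $o(1)$ refers to $T\to0$ uniformly in $D$. The free energy is

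$$
f=h+V\overline\Theta,\qquad\Theta_i=\|C_iG_i^{-1/2}C_{i+1}\|^2 .
$$

On admissible paths, $\mathbb P$ can equally be generated from the right end. The chain rule in that direction and Talagrand's inequality give a coupling

$$
C_i=\zeta_i+\xi_i,\qquad\overline{\|\xi\|^2}\le h, \tag{19}
$$

where $\zeta_i$ is standard Gaussian and independent of $G_i$.

### A stationary trial law

Let $\eta=T^{1/8}$ be small. Take a standard Gaussian $C$ conditioned on $\|C\|_{\rm op}^2\le D/\eta$. By Gaussian concentration, the conditioning costs $O(T^2)$ in relative entropy. Put $t=\|C\|^2$, which is at most $\eta\beta/2$.

Independently, take $\rho\in\Omega$ with density proportional to $(\det\rho)^{2D}$. This is a normalized complex Wishart matrix with $3D$ degrees of freedom. The inverse Wishart moments [15] give

$$
\mathbb E\rho^{-1}=\frac{3D^2-1}{2D}\,I,\qquad\mathbb E\operatorname{Tr}\rho^{-2}\le5D^3 .
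$$

Set

$$
G^0=\frac{(1-\eta)\beta}D\,I+(\eta\beta-t)\rho,\qquad G^-=G^0+CC^\dagger,\qquad G^+=G^0+C^\dagger C .
$$

The matrices $G^\pm$ have the same law. They therefore define a stationary Markov chain in which each $(G_{i-1},C_i,G_i)$ is distributed as $(G^-,C,G^+)$. This is a trial law.

Its entropy rate is the cost of conditioning plus the mutual information of $C$ and $G^-$. We bound the latter by the mean relative entropy of $G^-$, given $C$, with respect to the law of $(1-\eta)\beta I/D+\eta\beta\rho$. This equals

$$
(3D^2-1)\,\mathbb E\log\frac{\eta\beta}{\eta\beta-t}-2D\,\mathbb E\log\det\Big(1+\frac{\rho^{-1}CC^\dagger}{\eta\beta-t}\Big).
$$

Use $s-s^2/2\le\log(1+s)\le s$. The linear terms cancel exactly, and the remainder is at most $20D^6/(\eta^4\beta^2)$. Hence

$$
h\le KD^2T^{3/2}. \tag{20}
$$

Let $X(G)=\mathbb E[C^\dagger C\,|\,G^+=G]=\mathbb E[CC^\dagger\,|\,G^-=G]$. Write its eigenvalues as $Ds_\alpha$, so that $s_\alpha\le1/\eta$. Gaussians maximize entropy at fixed second moments, so

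$$
h\ge D\,\mathbb E\sum_\alpha(s_\alpha-1-\log s_\alpha)\ge\frac{\eta D}2\,\mathbb E\sum_\alpha(s_\alpha-1)^2 .
$$

Together with Eq. (20) and the Markov property, this gives

$$
\mathbb E\|X-DI\|^2\le KD^3T,\qquad\overline\Theta=\mathbb E\|G^{-1/4}XG^{-1/4}\|^2 . \tag{21}
$$

### Repulsion: Theorem 2(a)

The trial law has $G\ge(1-\eta)\beta/D$, so Eq. (21) bounds its $\overline\Theta$ by $D^2T(1+o(1))$. By Eqs. (12) and (20), the law $\mathbb Q^*$ satisfies

$$
h\le KD^2T,\qquad\overline\Theta\le D^2T(1+o(1)). \tag{22}
$$

Put $F_i=(D\Gamma_i+\eta)^{-1}$, so that $G_i^{-1}\ge TF_i/D$. Apply the Gibbs inequality to $C_{i+1}$ given the past, and evaluate the Gaussian integral. This gives

$$
h+T^{-1/2}\,\overline\Theta\ge\overline{D\log\det\big(1+\sqrt T\,C_iF_iC_i^\dagger/D\big)} .
$$

The function under the bar is Lipschitz in $C_i$, with constant $DT^{1/4}\eta^{-1/2}$. Its mean at $C_i=\zeta_i$ is at least $\sqrt TD\operatorname{Tr}F_i-TD^2/\eta^2$. Using Eqs. (19) and (22), and dividing by $D^2\sqrt T$, we find

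$$
\frac1D\,\overline{\operatorname{Tr}F}\le1+o(1)+K\sqrt T\,\eta^{-2}+KT^{1/4}\eta^{-1/2}=1+o(1).
$$

Equation (13) with $\delta=\eta$ completes the proof. ∎

### Attraction: Theorem 2(b)

Construct the trial law at a small temperature $T_0=D^2/\beta_0$. For $\beta\ge\beta_0$, replace every $G_i$ by $G_i'=G_i+(\beta-\beta_0)vv^\dagger$, where $v$ is a fixed unit vector. This preserves admissibility and the entropy rate.

Eigenvalue interlacing gives $\operatorname{Tr}G'^{-1}\ge(D-1)^2/\beta_0\ge T_0/4$. The new mean interaction is $\mathbb E\|G'^{-1/4}XG'^{-1/4}\|^2$. By Eq. (21) and the triangle inequality,

$$
\overline\Theta^{\,1/2}\ge\tfrac12D\sqrt{T_0}-KDT_0 .
$$

For $T_0$ small in terms of $V$, the energy gain exceeds the entropy cost (20). Thus $f^*\le-cD^2$ for all $T\le T_0$.

We now work under $\mathbb Q^*$. Since $\Theta_i\le\|C_i\|^2$, Eq. (19) gives $h\le|V|(D+\sqrt h)^2$. As $|V|<1$, both $h$ and $\overline{\|C\|^2}$ are at most $KD^2$. Also $\overline\Theta\ge h+cD^2$, and hence

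$$
\overline\Theta^{\,1/2}-\sqrt h\ge cD . \tag{23}
$$

Let $\Pi$ be the spectral projector of $G=G_i$ on $[0,AD]$, and let $k_i$ be its rank. With $C=C_i$ and $C'=C_{i+1}$, write

$$
CG^{-1/2}C'=CG^{-1/2}\Pi C'+\xi_i(1-\Pi)G^{-1/2}C'+\zeta_i(1-\Pi)G^{-1/2}C'.
$$

By admissibility, the first term has norm at most $\|\Pi C'\|\le\sqrt{ADk_i}$, and the second has norm at most $\|\xi_i\|$.

The norm of the third is bounded both by $\sqrt D\,\|\zeta_i\|_{\rm op}$ and by $\|\zeta_i\|_{\rm op}\|C'\|/\sqrt{AD}$. Its square is at most the product of these bounds. Since $\mathbb E\|\zeta_i\|_{\rm op}^4\le KD^2$, that product has average at most $KD^2/\sqrt A$. Consequently

$$
\overline\Theta^{\,1/2}\le\big(AD\,\overline k\big)^{1/2}+\sqrt h+KDA^{-1/4}.
$$

For $A$ large in terms of $V$, Eq. (23) forces $\overline k\ge cD$.

Finally, $k_i$ counts the Schmidt weights not exceeding $AD/\beta=AT/D$. This count is upper semicontinuous in $\Gamma$, so the lower bound passes to $\nu_\beta$. ∎
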